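\documentclass[11pt]{article}

\usepackage{amsthm,mathtools,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}
\LinesNumbered

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\V}{\mathbb{V}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\SC}{SC}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}

\title{Sampling in the Median Mechanism: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of locating one facility in $(\R^d,\|\cdot\|_1)$ after consulting only a uniformly random sample of the agents. Anagnostides, Fotakis and Patsilinakos showed that, as the number of agents $n$ tends to infinity, the coordinate-wise median of $\Theta(1/\epsilon^2)$ sampled agents has expected social cost at most $1+\epsilon$ times the optimum. We give a self-contained proof that takes half a page. It writes the cost as an integral over thresholds and, at each threshold, multiplies Markov's inequality by Chebyshev's. The resulting ratio is $1+\sqrt{8/c}$ for every sample size $c$, every $n\ge c$ and every dimension. The proof uses no limit law, exponential tail bound, Hilbert space geometry or case analysis.
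\end{abstract}

\tableofcontents

\section{Introduction}

Asking an entire population for its preferences is expensive, and the usual remedy is to ask a random sample. The designer then needs to know how much worse the decision of the sample is for the population as a whole.

\emph{Facility location} is a basic setting for this question. Each of $n$ agents has a preferred point, one facility is to be placed, and the \emph{social cost} is the sum of the distances from the agents to the facility. On the line, the median is both optimal and strategy-proof~\cite{Moulin}, and under the $L_1$ norm the same is true of the coordinate-wise median. The key result of Anagnostides, Fotakis and Patsilinakos~\cite{AFP} is that running this mechanism on $\Theta(1/\epsilon^2)$ random agents loses only a factor $1+\epsilon$ in expectation, in any dimension, as $n\to\infty$. This paper gives a simpler proof of that theorem. The second part of~\cite{AFP}, on auctions, is independent of it and is not treated here.

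\subsection{Our Contributions}

We prove that for every instance in $(\R^d,\|\cdot\|_1)$ and every $1\le c\le n$, a coordinate-wise median $\X$ of $c$ uniformly sampled agents satisfies
\[
    \E[\SC(\X)]\le\Bigl(1+\sqrt{8/c}\Bigr)\SC^*,
\]
where $\SC^*$ is the optimal social cost (Theorem~\ref{thm:main}). The choice $c=\lceil 8/\epsilon^2\rceil$ gives the theorem of~\cite{AFP}, with no need to let $n$ grow. The sample may be drawn without replacement, as in~\cite{AFP}, or with replacement. Agents may share locations, and the parities of $n$ and $c$ do not matter.

The contribution is the proof, which consists of the identity~\eqref{eq:cuts} and Lemma~\ref{lem:cut}. The rest of the paper is optional. It derives a guarantee with high probability (Corollary~\ref{cor:whp}) and versions for curves and for trees known to the designer (Corollary~\ref{cor:trees}). It also improves the ratio to $1+1/\sqrt c$ when $c$ is odd and $n\to\infty$ (Proposition~\ref{prop:odd}).

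\subsection{Overview of Techniques}

The $L_1$ distance between two points measures the axis-parallel cuts that separate them, so it suffices to look at one cut. Suppose that a fraction $p\le 1/2$ of the agents lies on its lighter side, and that the facility lands on that side with probability $q$. Every facility pays at least $p$ at this cut, and the sampled one pays $p+(1-2p)q$ in expectation. We must therefore show that $(1-2p)q=\mathcal{O}(p/\sqrt c)$.

Markov's inequality gives $q\le 2p$, which does not improve with $c$. Chebyshev's inequality gives $(1-2p)^2q\le 4p/c$, which has one factor of $1-2p$ too many. Their product is the square of the inequality we want.

\subsection{Related Work}

\paragraph{The Original Proof.} The argument of~\cite{AFP} first bounds the cost of a point in terms of its rank. It then finds the exact law of the rank of the sample median, and shows through Riemann sums that this law converges to a transformed beta distribution. The resulting beta integrals are estimated with Stirling's formula. None of these steps appears here.

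\paragraph{Sortition.} The closest work is by Meir, Sandomirskiy and Tennenholtz~\cite{MST}, on random committees that vote on binary issues. This is our problem on $\{0,1\}^d$. Their Theorem~2 gives the ratio $1+6e^{-1/2}/\sqrt c\approx 1+3.64/\sqrt c$ for all $n\ge c$, and shows that the order $1/\sqrt c$ is necessary for large $n$. The reduction to one issue and the expression $p+(1-2p)q$ both occur there. Together with the classical decomposition of $L_1$ into cuts~\cite{DL}, their theorem already implies a finite-population form of the result of~\cite{AFP}, so we claim no novelty for removing the limit. Their estimate uses Hoeffding's bound for the hypergeometric distribution, an optimization over $p$, and additional work for small $p$. Our product of two inequalities replaces all three, and gives the smaller constant $\sqrt8\approx2.83$. A cut-by-cut analysis of medians was also used by Fain et al.~\cite{FGMS}. For random panels in other metric spaces, see~\cite{CMP,BFPV}, whose bounds depend on the number of alternatives or on the dimension.

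\paragraph{Coresets.} Uniform sampling for the $1$-median problem goes back at least to Indyk~\cite{Indyk}. For the $L_1$ norm, Danos~\cite{Danos} obtained weak coresets of size $\widetilde{\mathcal{O}}(1/\epsilon^2)$, as reported in~\cite{CK1}. Carmel and Krauthgamer~\cite{CK1} used VC theory to obtain the stronger \emph{stable} coresets from $\mathcal{O}(\epsilon^{-2}\log d)$ samples. They recently gave a much simpler argument~\cite[Corollary~1.2]{CK2}, showing that for $\epsilon<1/10$ a sample of size $\mathcal{O}(\epsilon^{-2}\delta^{-1})$ suffices with probability $1-\delta$. It embeds $L_1$ into squared Hilbert distances, proves a coreset theorem for means in Hilbert space, and transfers that theorem back. Their result also covers constrained facilities and the Euclidean norm, which ours does not. That corollary does not by itself bound the expected cost, since the ratio on the failure event can be arbitrarily large, although we do not regard this as an essential limitation of the method. The usual embedding of $L_1$ is the identity~\eqref{eq:cuts} read in $L_2$, so the two routes start from the same fact. Ours then needs only the mean and variance of one sample proportion.

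\section{Preliminaries}

\paragraph{Facility Location Games.} The agents $N=[n]$ are located at points $\x_1,\dots,\x_n$ of a metric space, which is $(\R^d,\|\cdot\|_1)$ unless we say otherwise. We write $x^j$ for the $j$th coordinate of $\x$. The social cost of a facility at $\x$ is $\SC(\x)=\sum_{i=1}^n\|\x-\x_i\|_1$, and $\SC^*=\min_{\x}\SC(\x)$.

\paragraph{The Median Mechanism.} A point $\X\in\R^d$ is a \emph{median} of a list of agents if, for each coordinate $j$, at least half of the listed agents have $x_i^j\le X^j$ and at least half have $x_i^j\ge X^j$. When there are several medians, any fixed rule may choose among them.

\paragraph{Cuts.} A \emph{cut} is a partition of the space into two \emph{sides}. The \emph{load} $f(\x)$ of a point $\x$ on a cut is the fraction of the $n$ agents that lie on the side not containing $\x$.

For $j\in[d]$ and $t\in\R$, the cut $(j,t)$ has sides $\{\y:y^j\le t\}$ and $\{\y:y^j>t\}$, and we denote its load by $f_{j,t}$. The values of $t$ for which this cut separates $\x$ from $\x_i$ form an interval of length $|x^j-x_i^j|$. Summing over $i$ and $j$ gives the standard identity
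\begin{equation}\label{eq:cuts}
    \SC(\x)=n\sum_{j=1}^d\int_{\R} f_{j,t}(\x)\,dt .
\end{equation}

\section{Sampling Approximation of the Median}

We analyze Mechanism~\ref{mech}, which is the mechanism of~\cite{AFP} with the sample size as its parameter. Throughout, $1\le c\le n$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input}: agents $N$, sample size $c$\;
Draw $c$ agents uniformly at random, either without or with replacement\;
\textbf{return} a median $\X$ of the drawn agents, counted with multiplicity\;
\caption{\textsc{SampleMedian}$(N,c)$}
\label{mech}
\end{algorithm}

\subsection{Median across One Cut}

\begin{lemma}[One Cut]\label{lem:cut}
Fix a cut with load $f$. Let $\X$ be a point determined by the sample, whose side of the cut always contains at least half of the sample. Then, for every point $\x$,
\[
    \E[f(\X)]\le\Bigl(1+\sqrt{8/c}\Bigr)f(\x).
\]
\end{lemma}

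\begin{proof}
Let $L$ be a side containing a fraction $p\le1/2$ of the agents, and let $q=\pr[\X\in L]$. The load equals $1-p$ on $L$ and $p$ elsewhere, so
\begin{equation}\label{eq:load}
    f(\x)\ge p \qquad\text{and}\qquad \E[f(\X)]=p+(1-2p)q .
\end{equation}
Let $Y$ be the fraction of the sample that lies in $L$. Each draw lands in $L$ with probability $p$, and any two draws both do so with probability at most $p^2$. Hence $\E[Y]=p$ and $\E[Y^2]\le p/c+p^2$, that is, $\V[Y]\le p/c$. Since $\X\in L$ forces $Y\ge1/2$, the inequalities of Markov and Chebyshev give
\[
    q\le 2p \qquad\text{and}\qquad (1-2p)^2\,q\le 4p/c .
\]
Multiplying them and taking square roots yields $(1-2p)q\le p\sqrt{8/c}$. Now apply~\eqref{eq:load}.
\end{proof}

\subsection{Median in Any Dimension}

\begin{theorem}[Sampled Median]\label{thm:main}
For any $n$ agents in $(\R^d,\|\cdot\|_1)$ and any $1\le c\le n$, the output $\X$ of Mechanism~\ref{mech} satisfies
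\[
    \E[\SC(\X)]\le\Bigl(1+\sqrt{8/c}\Bigr)\SC^* .
\]
In particular, for any $\epsilon>0$, a sample of size $c=\lceil8/\epsilon^2\rceil$ gives a $1+\epsilon$ approximation in expectation for all $d$ and all $n\ge c$.
\end{theorem}

\begin{proof}
By the definition of a median, the side of any cut $(j,t)$ that contains $\X$ contains at least half of the sample. Let $\x$ be an optimal location. The expectation is a finite sum, so~\eqref{eq:cuts} and Lemma~\ref{lem:cut} give
\[
    \E[\SC(\X)]=n\sum_{j=1}^d\int_{\R}\E[f_{j,t}(\X)]\,dt\le\Bigl(1+\sqrt{8/c}\Bigr)\SC(\x). \qedhere
\]
\end{proof}

This completes the proof of the main theorem of~\cite{AFP}. Their guarantee with high probability follows with the same order of sample size, in every dimension.

\begin{corollary}\label{cor:whp}
In the setting of Theorem~\ref{thm:main}, let $\epsilon,\delta>0$ and $8/(\epsilon\delta)^2\le c\le n$. Then $\SC(\X)\le(1+\epsilon)\SC^*$ with probability at least $1-\delta$.
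\end{corollary}

\begin{proof}
The variable $\SC(\X)-\SC^*$ is nonnegative and has mean at most $\epsilon\delta\SC^*$. If $\SC^*=0$ it vanishes, and otherwise Markov's inequality gives the claim.
\end{proof}

\subsection{Median on Curves and Trees}

\begin{corollary}\label{cor:trees}
For a uniform sample of $c$ agents, $\E[\SC(\X)]\le(1+\sqrt{8/c})\SC^*$ also holds in the following settings.
\begin{enumerate}
    \item The space is a simple open curve of finite length with the arc-length distance, and $\X$ is a median of the sample along the curve.
    \item The space is the vertex set of a finite tree with positive edge lengths, and $\X$ minimizes the total distance to the sample over all vertices of the tree.
\end{enumerate}
\end{corollary}

\begin{proof}
Arc length identifies the curve with an interval, preserving distances and order. The first claim is thus the case $d=1$ of Theorem~\ref{thm:main}.

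In a tree, deleting an edge $e$ of length $\ell_e$ defines a cut with load $f_e$, and $\SC(\x)=n\sum_e\ell_ef_e(\x)$. The side containing $\X$ holds at least half of the sample: otherwise, moving $\X$ one edge toward the other side would lower its total distance to the sample. Apply Lemma~\ref{lem:cut} to each edge and sum with weights $n\ell_e$.
\end{proof}

\paragraph{Remark.} The second setting assumes that the designer knows the tree. It is consistent with the negative result for stars in~\cite{AFP}, which concerns facilities placed at sampled nodes.

\subsection{A Sharper Constant for Odd Samples}

The analysis in~\cite{AFP} takes $c$ odd and $n\to\infty$. In that regime, a direct count can replace even the two moment inequalities. The count is the textbook one for amplification by majority vote~\cite[Section~10.2]{Sipser}. What matters here is to keep its spare factor of $p$.

\begin{proposition}\label{prop:odd}
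In the setting of Theorem~\ref{thm:main}, let $c=2\rho+1$ be odd. Put $\theta=1$ for sampling with replacement, and $\theta=\prod_{k=0}^{c-1}(1-k/n)$ for sampling without replacement. Then
\[
    \E[\SC(\X)]\le\Bigl(1+\frac{1}{\theta\sqrt c}\Bigr)\SC^* .
\]
For fixed $c$, this factor tends to $1+1/\sqrt c$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Keep the notation of the proof of Lemma~\ref{lem:cut}, and let $\gamma=1-2p$. By~\eqref{eq:cuts} and~\eqref{eq:load}, it suffices to show that $\gamma q\le p/(\theta\sqrt c)$.

Make $c$ independent draws and record the side of each. Of the $2^c$ possible records, $4^\rho$ have a majority in $L$, and each of these has probability at most $p^{\rho+1}(1-p)^\rho$. Sampling without replacement amounts to conditioning on the draws being distinct, an event of probability $\theta$. In both models, therefore,
\[
    \theta q\le4^\rho p^{\rho+1}(1-p)^\rho=p(1-\gamma^2)^\rho .
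\]
Finally, $c\gamma^2(1-\gamma^2)^{c-1}$ is a binomial probability, hence at most $1$. Taking square roots gives $\gamma(1-\gamma^2)^\rho\le1/\sqrt c$.
\end{proof}

\paragraph{Remark.} No coefficient smaller than $1$ works for all odd $c$. With $c=1$, one agent at $1$ and the other $n-1\ge1$ agents at $0$, the ratio is $2-2/n$.

\section{Concluding Remarks}

The guarantee for the sampled median under the $L_1$ norm follows from two moments of a sample proportion, taken one cut at a time. The proof of Lemma~\ref{lem:cut} looks only at single draws and pairs of draws, so Theorem~\ref{thm:main} remains valid for uniform draws that are merely pairwise independent. The argument does need the facility to side with at least half of the sample on every cut at once. This can fail when the admissible locations are restricted, and there the stable coresets of~\cite{CK1,CK2} are the appropriate tool.

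\end{document}
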